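\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[noadjust]{cite}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Exponential Gaps Between Linear and Nonlinear\\ Code Conversion in the Merge Regime}
\author{Claude}
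\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General bounds on the cost of code conversion have recently been extended from linear to nonlinear codes. This paper shows that nonlinearity can lower the cost exponentially when the alphabet is fixed and the length grows. First, over every finite field, there are pairs of shortened Hamming codes of total length $N$ that merge into a nonlinear code with the parameters of a shortened Hamming code at access cost $O(\log N)$. Merging the same pair into any linear code of distance three with at most a constant number of additional parity symbols requires $\Omega(N)$ reads. Second, for large odd $m$, two extended double-error-correcting binary BCH codes of length $2^m$ merge into a shortened Preparata code of redundancy $2m+2$ at access cost $6m+4$. Merging them into any linear double-error-correcting code of redundancy at most $(2+\gamma)m$, with $\gamma<1/5$ fixed, requires $2^m/120$ reads. Third, over every finite field, we give parameters with the required distance increasing by one for which an exponential gap remains even if the linear initial codes are chosen freely. The binary case uses a new upper bound on the length of linear codes with the redundancy and distance of Preparata codes.
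\end{abstract}

\section{Introduction}\label{sec1}

An erasure-coded storage system often has to replace the code that protects its data. A common operation combines several short codewords into one long codeword, which lowers the storage overhead. Doing this by re-encoding requires all the data to be read. Maturana and Rashmi introduced convertible codes to avoid this expense \cite{MR}. In their merge regime, most stored symbols stay where they are, and the new symbols are computed from a small set of read symbols. The access cost is the number of symbols read plus the number written.

The optimal access cost is well understood for linear MDS codes \cite{MR,MMR,GCT1}, and there are bounds and optimal constructions for locally repairable codes \cite{Kong}. Gruica, Jany, and Kruglik bounded the cost for arbitrary linear codes in terms of generalized Hamming weights (GHWs), and left nonlinear conversion for future work \cite{GJK}. Ge, Cai, and Tang then removed the assumption of linearity by means of the entropy/length profile (ELP), and gave a nonlinear construction from quasigroups that attains their bounds \cite{GCT}.

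These results do not say whether nonlinearity is of any use. For linear codes, the ELP bounds coincide with the GHW bounds. The quasigroup construction has distance two and reads one symbol per codeword, as does the merge of single parity-check codes. To the best of our knowledge, no example has been given in which linear codes with the required parameters exist but a nonlinear conversion is cheaper than every linear one.

\emph{Scope and contributions:} We give such examples, with an exponential gap in the access cost. The alphabet is fixed and the length grows, so the codes are not MDS. All lower bounds allow arbitrary conversion maps and assume linearity only of codes. Table~\ref{tab1} summarizes the results.
\begin{itemize}
\item Over every $\F_q$, we find two shortened Hamming codes that can be merged cheaply into a nonlinear code of the same redundancy and distance. They cannot be merged cheaply into a linear code of that distance, even with a constant number of additional parity symbols (Theorem~\ref{thm1}).
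\item We prove a similar separation for the standard extended double-error-correcting BCH codes of length $2^m$, with $m$ large and odd. Here the linear final code may have almost ten percent more redundancy than the nonlinear one (Theorem~\ref{thm2}).
\item The initial codes are prescribed in these two results. For certain parameters in which the required distance increases by one, we obtain an exponential gap against all choices of linear initial codes, over every $\F_q$ (Theorem~\ref{thm4}).
\item For this purpose, we show that a binary linear code with the redundancy and distance of the Preparata code of length $N=4^j$, $j\ge6$, has length less than $N-\sqrt N/16$ (Theorem~\ref{thm3}). The bound of Brouwer and Tolhuizen is $N-2$ \cite{BT}; see also \cite{CP}.
\end{itemize}

The constructions use several known ideas. Joining the cosets of two codes through a permutation goes back to the Preparata code \cite{Prep,BLW} and to Phelps's perfect codes \cite{Phelps}. The permutations in Section~\ref{sec4} are of the kind used to construct Cayley graphs that are isomorphic but not linearly isomorphic \cite{Muz,Som}. For $q\ge3$, Theorem~\ref{thm4} is a short deduction from Yekhanin's separation of linear and nonlinear codes of distance four \cite{Yek}. The main new work lies in the lower bounds of Theorems~\ref{thm1} and~\ref{thm2} and in Theorem~\ref{thm3}.

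\begin{table*}[t]
\centering
\caption{Read costs for large lengths. In the last two rows, the cost is per initial codeword and $c>0$ depends on $q$.}
\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\toprule
Result & Initial codes & Distance & Linear final redundancy & Linear cost & Nonlinear cost\\
\midrule
Thm.~\ref{thm1} & Construction~\ref{con1}, most $P$, any $q$ & $3\to3$ & $r+O(1)$ & $\Omega(q^r)$ & $2r$\\
Thm.~\ref{thm2} & Two BCH codes, $m$ odd & $6\to6$ & $\le(2+\gamma)m$, $\gamma<1/5$ & $\ge2^m/120$ & $4m+2$\\
Thm.~\ref{thm4} & Free, $q\ge3$ & $3\to4$ & Arbitrary & $\ge k-k^{1-c}$ & $O(\log k)$\\
Thm.~\ref{thm4} & Free, $q=2$ & $5\to6$ & Arbitrary & $\ge c\sqrt k$ & $O(\log k)$\\
\bottomrule
\end{tabular}
\end{table*}

\emph{Organization:} Section~\ref{sec2} fixes the model, and Section~\ref{sec3} derives the restrictions imposed by linearity. Sections~\ref{sec4}, \ref{sec5}, and~\ref{sec6} prove the three separations. Section~\ref{sec7} compares them with the ELP bounds, and Section~\ref{sec8} lists open problems.

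\section{Preliminary}\label{sec2}

Let $q$ be a power of a prime $p$. An $(n,M,d)_q$ code is a subset of $\F_q^n$ of size $M$ and minimum distance \emph{at least} $d$. Its redundancy is $n-\log_qM$. We write $[n,k,d]_q$ if the code is linear and $M=q^k$. A code is additive if it is closed under addition, so every linear code is additive. A form is a homogeneous polynomial, possibly zero.

\subsection{Merge Conversion}

We use the model of \cite{GCT}.

\begin{definition}
Let $\cC_{I_i}$, $1\le i\le t$, be initial codes of size $q^{k_i}$ and length $k_i+r_i$, and let $\cC_F$ be a final code of length $n_F$ and redundancy $r_F$. A conversion consists of a bijection $\sigma:\prod_i\cC_{I_i}\to\cC_F$ and sets $\cU_i$ and $\cR_i$ of unchanged and read coordinates of each $\cC_{I_i}$, subject to the following condition. Put $\cU=\bigsqcup_i\cU_i$ and $\cR=\bigsqcup_i\cR_i$. The final coordinates are indexed by $\cU\sqcup\cW$, and there is a map $\psi$ such that
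\[
\sigma(\mathbf c)|_{\cU}=\mathbf c|_{\cU},\qquad \sigma(\mathbf c)|_{\cW}=\psi(\mathbf c|_{\cR})
\]
for every input $\mathbf c$. The access cost is $|\cR|+|\cW|$.
\end{definition}

We call the coordinates in $\cP_i=\cU_i\setminus\cR_i$ \emph{passive}, and denote the set of all other coordinates of $\cC_{I_i}$ by $\cN_i$.

\subsection{Facts About Finite Fields}

We need three standard results.
\begin{enumerate}
\item[(F1)] A polynomial of degree at most $D$ that has a zero in $\F_q^a$ has at least $q^{a-D}$ zeros there (Warning's theorem \cite[Ch.~6]{LN}).
\item[(F2)] A nonzero function on $\F_q^a$ given by a polynomial of degree at most $3(q-1)$ is nonzero on a fraction at least $q^{-3}$ of the points (the distance of generalized Reed--Muller codes \cite{KLP}).
\item[(F3)] If $\Tr$ is the absolute trace of $\F_{2^m}$, then $\bigl|\sum_{x\ne0}(-1)^{\Tr(x+1/x)}\bigr|\le2\cdot2^{m/2}$ (the bound on Kloosterman sums \cite[Ch.~5]{LN}).
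\end{enumerate}

\section{Bounds on Read Symbols}\label{sec3}

The first lemma holds for all codes.

\begin{lemma}\label{lem1}
Every conversion satisfies $|\cP_i|\ge k_i-|\cR_i|$, or equivalently $|\cN_i|\le|\cR_i|+r_i$. Moreover, if two inputs differ only on $\cP_i$, then their images differ only on $\cP_i$, and by the same vector.
\end{lemma}

\begin{IEEEproof}
With the other inputs fixed, the final codeword is determined by the symbols in $\cP_i\cup\cR_i$. Since $\sigma$ is injective, $q^{k_i}\le q^{|\cP_i|+|\cR_i|}$. The second assertion holds because passive symbols are kept and are not read.
\end{IEEEproof}

If the codes on both sides are linear, the passive symbols act on the final syndrome through additive maps.

\begin{lemma}\label{lem2}
Let $\cC_{I_i}$ be the kernel of a linear syndrome map $s_i$ with values in $V_i$, and let $\cC_F$ be additive with distance at least $d$. Put $G=\F_q^{n_F}/\cC_F$. For every conversion, there are additive maps $T_i:V_i\to G$ with the following property. If the words $\mathbf e_i$ are supported on $\cP_i$ and $0<\sum_i\wt(\mathbf e_i)<d$, then
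\[
\sum_iT_is_i(\mathbf e_i)\ne0 .
\]
\end{lemma}

\begin{IEEEproof}
A word $\mathbf e$ supported on $\cP_i$ can also be regarded as a word of length $n_F$. Let $[\mathbf e]$ be its class in $G$. If $s_i(\mathbf e)=0$, then $\mathbf e$ is a difference of two final codewords by Lemma~\ref{lem1}, so $[\mathbf e]=0$. Hence $s_i(\mathbf e)\mapsto[\mathbf e]$ is a well-defined $\F_p$-linear map on a subspace of $V_i$. Let $T_i$ be any $\F_p$-linear extension. If $\sum_iT_is_i(\mathbf e_i)=0$, then the words $\mathbf e_i$ together form a codeword of $\cC_F$.
\end{IEEEproof}

A weaker restriction holds if only one side is linear. Let $L_q(r,d)$ be the largest length of a linear code with redundancy at most $r$ and no nonzero word of weight less than $d$.

\begin{lemma}\label{lem3}
Suppose that $\cC_F$ has distance at least $d$. If $\cC_{I_i}$ or $\cC_F$ is linear, then $|\cR_i|\ge k_i-L_q(r_i,d)$.
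\end{lemma}

\begin{IEEEproof}
By the pigeonhole principle, at least $q^{k_i-|\cN_i|}=q^{|\cP_i|-r_i}$ words of $\cC_{I_i}$ agree outside $\cP_i$. By Lemma~\ref{lem1}, the same is true of $\cC_F$. Take whichever of the two codes is linear, and shorten it to $\cP_i$. The result has redundancy at most $r_i$. In both cases its words are differences of final codewords, so its nonzero words have weight at least $d$. Thus $|\cP_i|\le L_q(r_i,d)$, and Lemma~\ref{lem1} gives the bound.
\end{IEEEproof}

\section{Shortened Hamming Codes over Every Field}\label{sec4}

We construct a large family of pairs of linear codes, each pair with a cheap nonlinear merge. We then show that there are too few additive maps to serve more than a vanishing fraction of the family.

\subsection{A Polynomial Permutation of the Syndromes}

In this section, $q$ is fixed and $a\to\infty$. Let $\cV$ be the space of forms of degree $q-1$ in $a$ variables over $\F_q$, and put
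\[
V=\F_q^a\times\cV,\qquad r=\dim V=a+\binom{a+q-2}{q-1},\qquad N=\frac{q^r-1}{q-1}.
\]
For a form $P$ of degree $2q-1$ in $a$ variables, define $\Phi_P:V\to\F_q$ by
\[
\Phi_P(u,v)=v(u)+P(u).
\]
Since $b^q=b^{2q-1}=b$ for $b\in\F_q$, we have $\Phi_P(bw)=b\Phi_P(w)$.

Write $P(x+\tau u)=\sum_jP_j(x;u)\tau^j$, where $\tau$ is an indeterminate and $P_j$ is a form of degree $j$ in $u$. Put $g_x=P_{q-1}(x;\cdot)\in\cV$, and define a permutation of $V$ by
\[
\pi(x,y)=(x,\,y+g_x).
\]

\begin{lemma}\label{lem4}
For all $z,w\in V$, we have $\Phi_0\bigl(\pi(z+w)-\pi(z)\bigr)=\Phi_P(w)$.
\end{lemma}

\begin{IEEEproof}
Let $z=(x,y)$ and $w=(u,v)$. We must show that $g_{x+u}(u)-g_x(u)=P(u)$. The coefficient of $\tau^{q-1}$ in $P(x+(1+\tau)u)$ is
\[
g_{x+u}(u)=\sum_{j=q-1}^{2q-1}\binom j{q-1}P_j(x;u).
\]
For $0\le i\le q-1$, the coefficient of $\tau^{q-1}$ in $(1+\tau)^{q+i}=(1+\tau^q)(1+\tau)^i$ is one if $i=q-1$ and zero otherwise. The sum is therefore $P_{q-1}(x;u)+P_{2q-1}(x;u)=g_x(u)+P(u)$.
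\end{IEEEproof}

Define
\[
X_1=\{w\ne0:\Phi_P(w)=0\},\qquad X_2=\{w:\Phi_0(w)\ne0\}.
\]
Both sets are closed under multiplication by $\F_q^*$. Lemma~\ref{lem4} with $z=0$ shows that $\Phi_P$ and $\Phi_0$ have equally many zeros, so $|X_1|+|X_2|=q^r-1$.

\begin{lemma}\label{lem5}
The following statements hold for all large $a$ and every $P$.
\begin{enumerate}
\item For $i=1,2$ and every $w_0\ne0$, at least $q^{r-q}/2$ vectors $w$ satisfy $w,w+w_0\in X_i$. In particular, $X_i$ spans $V$.
\item Let $W$ be an additive subgroup of index $I$ in $V$. For all but at most $qI$ vectors $u$, the function $\Phi_P$ takes all values equally often on the elements of $W$ with first component $u$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The space $\cV$ contains the $(q-1)$th power of every linear form. Hence $v\mapsto v(u)$ is onto $\F_q$ for $u\ne0$, and $v\mapsto(v(u),v(u'))$ is onto $\F_q^2$ for linearly independent $u,u'$.

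1) Let $w_0=(u_0,v_0)$. Fix $b\in\F_q$, and count the vectors $w=(u,v)$ with $\Phi_P(w)=\Phi_P(w+w_0)=b$. If $u_0\ne0$, a fraction $q^{-2}$ of all $v$ qualifies for every $u\notin\F_qu_0$. If $u_0=0$, a fraction $q^{-1}$ qualifies for every nonzero $u$ with $v_0(u)=0$, and there are at least $q^{a-q+1}-1$ such $u$ by (F1). In both cases the count is at least $(1-o(1))q^{r-q}$. Take $b=0$ and discard $w\in\{0,-w_0\}$ for $X_1$. Take $P=0$ and $b=1$ for $X_2$.

2) The subgroup $K=\{v:(0,v)\in W\}$ has index at most $I$ in $\cV$. The assertion holds for $u$ whenever $v\mapsto v(u)$ maps $K$ onto $\F_q$. If this fails for some $u\ne0$, then there is a nontrivial character $\chi$ of $\F_q$ such that $v\mapsto\chi(v(u))$ is a nontrivial character of $\cV/K$. Linearly independent vectors $u$ give different characters. The exceptional vectors therefore lie on at most $I$ lines through the origin.
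\end{IEEEproof}

\subsection{The Conversion and Its Linear Counterparts}

\begin{construction}\label{con1}
Let $a$ be large and let $P$ be a form of degree $2q-1$.

\textit{Initial codes:} For $i=1,2$, let $\cC_{I_i}$ be the linear code whose parity-check matrix has one column for each projective point in $X_i$, and let $s_i$ be its syndrome map. These are shortened Hamming codes of redundancy $r$ and total length $N$. Choose $r$ independent columns as parity positions, and write codewords as $(\mathbf x_i,\mathbf p_i)$.

\textit{Conversion:} Keep $\mathbf x_1$ and $\mathbf x_2$. Read $\mathbf p_1$ and $\mathbf p_2$, which give $s_i(\mathbf x_i,\mathbf 0)=-s_i(\mathbf 0,\mathbf p_i)$. Write the unique $\mathbf p\in\F_q^r$ with
\begin{equation}\label{eq1}
\pi\bigl(s_1(\mathbf x_1,\mathbf 0)\bigr)+s_2(\mathbf x_2,\mathbf p)=0.
\end{equation}

\textit{Final code:} $\cC_F$ consists of all words $(\mathbf x_1,\mathbf x_2,\mathbf p)$ that satisfy \eqref{eq1}.
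\end{construction}

\begin{theorem}\label{thm1}
Fix a prime power $q$ and an integer $s\ge0$. There is a constant $c=c(q,s)>0$ such that the following statements hold for large $a$.
\begin{enumerate}
\item For every $P$, Construction~\ref{con1} produces an $(N-r,q^{N-2r},3)_q$ code with $2r$ reads and $r$ writes. These are the parameters of a shortened Hamming code.
\item For a fraction $1-o(1)$ of the forms $P$, every conversion of the same two initial codes into an additive code of distance at least three and redundancy at most $r+s$ has $|\cR|\ge cN$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Only the distance needs proof. Consider two distinct final codewords. If they agree in $\mathbf x_1$, their parts $(\mathbf x_2,\mathbf p)$ differ by a nonzero word of $\cC_{I_2}$. If they agree in $(\mathbf x_2,\mathbf p)$, their parts $(\mathbf x_1,\mathbf 0)$ differ by a nonzero word of $\cC_{I_1}$, because $\pi$ is injective. Hence a distance below three requires each part to differ in exactly one position. The two values $z,z'$ of $s_1(\mathbf x_1,\mathbf 0)$ would then satisfy $z'-z\in X_1$ and $\pi(z')-\pi(z)\in X_2$, contrary to Lemma~\ref{lem4}.

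2) Put $\eta=q^{-q-qs-4}$ and $c=\eta/2$. A \emph{witness} for $P$ is an $\F_q$-subspace $W\subseteq V$ of codimension at most $qs$, together with an injective additive map $T:W\to V$, such that
\begin{equation}\label{eq2}
|\{w\in W:\Phi_P(w)=0,\ \Phi_0(Tw)\ne0\}|\le\eta q^r .
\end{equation}

We first show that a conversion as in 2) with $|\cR|<cN$ gives a witness. Let $X_i'\subseteq X_i$ consist of the nonzero multiples of the passive columns. By Lemma~\ref{lem1},
\begin{equation}\label{eq3}
|X_1\setminus X_1'|+|X_2\setminus X_2'|\le(q-1)(|\cR|+2r)\le\eta q^r .
\end{equation}
Take $T_1,T_2$ from Lemma~\ref{lem2}. Then $T_i$ is injective on $X_i'$, and $T_1X_1'\cap T_2X_2'=\emptyset$. If $T_iw_0=0$ for some $w_0\ne0$, then $w$ and $w+w_0$ never both belong to $X_i'$. Lemma~\ref{lem5} and \eqref{eq3} would give $q^{r-q}/2\le2\eta q^r$, which is false. Hence $T_1$ and $T_2$ are injective.

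Since $|G|\le q^{r+s}$, the subgroup $W_0=T_1^{-1}(T_2V)$ has index at most $q^s$. Thus $W=\bigcap_{b\in\F_q^*}bW_0$ is an $\F_q$-subspace of codimension at most $qs$. Let $T=T_2^{-1}T_1$ on $W$. A vector $w$ counted in \eqref{eq2} satisfies $w\in X_1$, $Tw\in X_2$, and $T_1w=T_2(Tw)$. Therefore $w\notin X_1'$ or $Tw\notin X_2'$, and \eqref{eq2} follows from \eqref{eq3}.

Next, suppose that $P$ and $P'$ have the same witness $(W,T)$. Let $U\subseteq\F_q^a$ be the projection of $W$. We claim that $P$ and $P'$ agree as functions on $U$. Let $Y_P$, $Y_{P'}$, and $Y$ be the zero sets of $\Phi_P$, $\Phi_{P'}$, and $\Phi_0\circ T$ in $W$. By Lemma~\ref{lem5}, applied to $W$ and $TW$, each has size $|W|/q+o(q^r)$. Hence \eqref{eq2} gives
\[
|Y_P\setminus Y_{P'}|\le|Y_P\setminus Y|+|Y\setminus Y_{P'}|=|Y_P\setminus Y|+|Y_{P'}\setminus Y|+o(q^r)\le(2\eta+o(1))q^r .
\]
If the claim fails, then $P(u)\ne P'(u)$ for a fraction at least $q^{-3}$ of $U$, by (F2). Above these $u$, the sets $Y_P$ and $Y_{P'}$ are disjoint. Lemma~\ref{lem5} then yields
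\[
|Y_P\setminus Y_{P'}|\ge q^{-4}|W|-o(q^r)\ge(4\eta-o(1))q^r,
\]
a contradiction.

Finally, restriction to $U$ is a linear map on the forms $P$. Its image contains all multilinear monomials of degree $2q-1$ in $\dim U\ge a-qs$ variables, and these are independent as functions. A given pair $(W,T)$ is therefore a witness for a fraction at most $q^{-\binom{a-qs}{2q-1}}$ of the forms. A pair is specified by an $\F_p$-basis of $W$ and its image, so there are $2^{O(r^2)}=2^{O(a^{2q-2})}$ pairs. The product of these two quantities tends to zero.
\end{IEEEproof}

\section{Double-Error-Correcting BCH Codes}\label{sec5}

The initial codes of Section~\ref{sec4} were designed for the purpose. We now show that the gap also occurs for a standard family, and that it survives an unbounded number of additional parity bits.

Throughout this section, $m$ is odd, $n=2^m$, $F=\F_{2^m}$, and $0^{-1}=0$. Subspaces and spans are taken over $\F_2$. Since $m$ is odd, $\Tr(1)=1$ and $x\mapsto x^3$ permutes $F$. For a binary word $\mathbf c$ indexed by $F$, put
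\[
s(\mathbf c)=\bigl(S_0(\mathbf c),S_1(\mathbf c),S_3(\mathbf c)\bigr)=\sum_{x\in F}c_x(1,x,x^3)\in\F_2\times F^2 .
\]
The extended BCH code $\cB_m=\ker s$ is an $[n,k,6]_2$ code with $k=n-2m-1$ \cite{MS}. Define
\[
f(u,v)=\Tr(vu^{-3}),\qquad (u,v)\in F^2 .
\]

\begin{lemma}\label{lem6}
The following statements hold.
\begin{enumerate}
\item The map $\{x,y\}\mapsto(x+y,x^3+y^3)$ is a bijection from the two-element subsets of $F$ onto $f^{-1}(1)$. We call the preimage of $w$ the \emph{pair of $w$}.
\item Every subspace $W\subseteq F^2$ satisfies $\bigl|\sum_{w\in W}(-1)^{f(w)}\bigr|\le n$. For $w_0\ne0$, exactly $n^2/4-n/2$ vectors $w$ satisfy $f(w)=f(w+w_0)=1$.
\item For a subspace $W$ and a set $A\subseteq F$, at most $2|A||W|/n+8n$ elements of $W\cap f^{-1}(1)$ have a pair that meets $A$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) For $u\ne0$, we have $x^3+(x+u)^3=u^3(1+z+z^2)$ with $z=x/u$. The map $z\mapsto1+z+z^2$ is two-to-one onto the elements of trace one.

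2) Summing first over $v$ shows that every Walsh coefficient $\sum_{u,v}(-1)^{f(u,v)+\Tr(\alpha u+\beta v)}$ equals $\pm n$, with value $n$ at $\alpha=\beta=0$. The sum over $W$ is the average of the Walsh coefficients over $W^\perp$, which gives the first assertion. Since all coefficients have the same absolute value, $\sum_w(-1)^{f(w)+f(w+w_0)}=0$. The second count is therefore $(n^2-2n)/4$.

3) For a coset $\Gamma$ of $W$, let $a_\Gamma$ be the number of points $(x,x^3)$ in $\Gamma$. The average of these numbers is $\mu=|W|/n$. By 1) and 2),
\[
\sum_\Gamma(a_\Gamma-\mu)^2=n+2|W\cap f^{-1}(1)|-|W|\le2n .
\]
Every pair being counted has both of its points in one coset. The cosets with $a_\Gamma\le2\mu$ contribute at most $2\mu|A|$ pairs. The others satisfy $a_\Gamma^2\le4(a_\Gamma-\mu)^2$ and contribute at most $8n$.
\end{IEEEproof}

\subsection{A Nonlinear BCH Code Conversion}

We recall the description of the Preparata code from \cite{BLW}, with its short proof.

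\begin{lemma}[\cite{Prep,BLW}]\label{lem7}
The words $(\mathbf c,\mathbf c')$ of length $2n$ with
\begin{equation}\label{eq4}
S_0(\mathbf c)=0,\qquad s(\mathbf c')=\bigl(0,\ S_1(\mathbf c),\ S_3(\mathbf c)+S_1(\mathbf c)^3\bigr)
\end{equation}
form a systematic code of redundancy $2m+2$ and distance at least six.
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq4} determines one bit of $\mathbf c$ and the $2m+1$ BCH parity bits of $\mathbf c'$ from the other bits. Two distinct codewords differ in an even number of positions in each half. If they agree in one half, they differ by a word of $\cB_m$ in the other. It remains to exclude differences $\{x,x+u\}$ and $\{y,y+u\}$ with $u\ne0$. Put $\Delta(z)=z^3+(z+u)^3$. Then \eqref{eq4} gives $\Delta(x)+\Delta(y)+\Delta(S_1(\mathbf c))=0$. This is impossible, since $\Tr(\Delta(z)u^{-3})=1$ for every $z$.
\end{IEEEproof}

\begin{construction}\label{con2}
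Fix $2m+1$ parity positions of $\cB_m$.

\textit{Initial codes:} Both initial codes are $\cB_m$, with codewords $(\mathbf x_i,\mathbf p_i)$.

\textit{Conversion:} Keep $\mathbf x_1$ and $\mathbf x_2$. Read $\mathbf p_1$ and $\mathbf p_2$, which give $s(\mathbf x_i,\mathbf 0)$. Write the unique $b\in\F_2$ and $\mathbf p\in\F_2^{2m+1}$ for which $\mathbf c=(\mathbf x_1,b,0,\ldots,0)$ and $\mathbf c'=(\mathbf x_2,\mathbf p)$ satisfy \eqref{eq4}.

\textit{Final code:} $\cC_F$ consists of all resulting words $(\mathbf x_1,b,\mathbf x_2,\mathbf p)$.
\end{construction}

\begin{theorem}\label{thm2}
Fix $0<\gamma<1/5$. The following statements hold for all sufficiently large odd $m$.
\begin{enumerate}
\item Construction~\ref{con2} merges two copies of $\cB_m$ into a code of distance at least six and redundancy $2m+2$, with $4m+2$ reads and $2m+2$ writes.
\item Every conversion of two copies of $\cB_m$ into a linear code of distance at least five and redundancy at most $(2+\gamma)m$ has $|\cR|\ge2^m/120$.
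\end{enumerate}
\end{theorem}

The first statement follows from Lemma~\ref{lem7}. Linear final codes as in the second statement exist, since shortening $\cB_{m+1}$ gives a $[2k+2m+3,2k,6]_2$ code. The rest of this section proves the second statement. A cheap conversion would give a linear map, defined on a large subspace of $F^2$, that carries $f$ approximately to $1+f$. We exclude such maps by finding many sets of seven points on which both copies of $f$ sum to zero.

\subsection{Three-Dimensional Subspaces}

Let $\mathbf e=(e_1,e_2,e_3)\in F^3$ be linearly independent over $\F_2$, with span $E$. Define
\[
\omega(\mathbf e)=\sum_{u\in E}u^{-1},\qquad
\tau_j(\mathbf e)=\sum_{\theta\in\F_2^3,\ \theta_j=1}(\theta_1e_1+\theta_2e_2+\theta_3e_3)^{-3},
\]
and put $\tau=(\tau_1,\tau_2,\tau_3)$. We call $\mathbf e$ a \emph{null basis} if $\omega(\mathbf e)=0$. Subspaces on which the inverse function sums to zero have been studied for cryptographic reasons \cite{Car}. They are useful here because, for all $y_1,y_2,y_3\in F$,
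\begin{equation}\label{eq5}
\sum_{w\in\langle(e_1,y_1),(e_2,y_2),(e_3,y_3)\rangle}f(w)=\Tr\Bigl(\sum_{j=1}^3y_j\tau_j(\mathbf e)\Bigr).
\end{equation}

\begin{lemma}\label{lem8}
A null basis satisfies $\tau(\mathbf e)=0$. Every nonzero value of $\tau$ is taken by at most one independent triple.
\end{lemma}

\begin{IEEEproof}
Additivity of the Frobenius map gives $\sum_j\tau_je_j^{2^i}=\sum_{u\in E\setminus\{0\}}u^{2^i-3}$. The functions $u$ and $u^5$ have degree less than three over $\F_2$, so they sum to zero on $E$. Hence
\[
\sum_j\tau_je_j=\omega^2,\qquad\sum_j\tau_je_j^2=\omega,\qquad\sum_j\tau_je_j^4=0,\qquad\sum_j\tau_je_j^8=0 .
\]
The Moore matrix $(e_j^{2^i})_{0\le i\le2}$ is invertible, so $\omega=0$ implies $\tau=0$.

Suppose that $\tau\ne0$, and put $t_j=\tau_j^{1/8}$. The last two equations become $\sum_jt_j^2e_j=0$ and $\sum_jt_je_j=0$. If $(t_j^2)_j$ were proportional to $(t_j)_j$, all nonzero $t_j$ would be equal, and the $e_j$ would be dependent over $\F_2$. Thus $\tau$ determines $\mathbf e$ up to a factor $b\in F^*$. Since $\tau(b\mathbf e)=b^{-3}\tau(\mathbf e)$ and cubing is injective, $\tau$ determines $\mathbf e$.
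\end{IEEEproof}

\begin{lemma}\label{lem9}
Let $U\subseteq F$ be a subspace of size $\lambda n$, and let $A\subseteq U$. The number of null bases in $U^3$ with $e_1\in A$ is $\lambda^2n|A|+O(\lambda^{1/2}n^{3/2})$, with an absolute implied constant.
\end{lemma}

The proof is given in Appendix~\ref{app1}.

\subsection{The Lower Bound}

For $z=(w_1,w_2)\in F^2\times F^2$, write $w_i=(u_i(z),v_i(z))$ and $f_i(z)=f(w_i)$.

\begin{proposition}\label{prop1}
Fix $0<\gamma<1/5$. Let $Z\subseteq F^2\times F^2$ be a subspace of size at least $n^{2-\gamma}$ on which both projections $z\mapsto w_i$ are injective. Then $f_1=f_2$ on a fraction at least $1/28-o(1)$ of $Z$, uniformly in $Z$ as $m\to\infty$.
\end{proposition}

\begin{IEEEproof}
Let $\varepsilon$ be this fraction. We may assume that $\varepsilon\le1/28$. All kernels below are taken in $Z$.

First, we show that $\ker u_1$ and $\ker u_2$ almost coincide. Suppose that $z',z''\in\ker u_1$ have linearly independent images under $u_2$. Let $w',w''$ be their second projections, and put
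\[
g(w)=f(w)+f(w+w')+f(w+w'')+f(w+w'+w'').
\]
Since $f$ is linear in $v$, the function $f_1$ sums to zero on every coset $z+\langle z',z''\rangle$. Hence $g(w_2)=0$ whenever $f_1+f_2=1$ at all four points of this coset. It follows that
\begin{equation}\label{eq6}
\sum_{z\in Z}(-1)^{g(w_2)}\ge(1-8\varepsilon)|Z| .
\end{equation}
On the other hand, $g(u,v)=\Tr(v\rho(u))+g_0(u)$ for some function $g_0$, where
\[
\rho(u)=\sum_{e\in\langle u_2(z'),u_2(z'')\rangle}(u+e)^{-3}.
\]
As a rational function, $\rho$ has four triple poles and degree twelve. Counting the four poles separately, it takes each value at most sixteen times on $F$. All Walsh coefficients of $g$ are therefore at most $16n$ in absolute value, and so is the sum of $(-1)^g$ over any subspace. This contradicts \eqref{eq6} for large $m$.

The same argument applies with the indices exchanged. Thus $K=\ker u_1\cap\ker u_2$ has index at most two in each kernel. Any two nonzero vectors of a binary space lie outside a common hyperplane. Applying this in $Z/K$, we obtain a subspace $Z'\supseteq K$ of index at most two in $Z$ with
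\[
Z'\cap\ker u_1=Z'\cap\ker u_2=K .
\]
Put $U=u_1(Z')$ and $\lambda=|U|/n$. There is an injective linear map $M:U\to F$ with $u_2=Mu_1$ on $Z'$. The map $v_2$ is injective on $K$, so $|K|\le n$. Since $|U||K|=|Z'|\ge n^{2-\gamma}/2$, we have
\begin{equation}\label{eq7}
\lambda\ge n^{-\gamma}/2,\qquad n/|K|\le2\lambda n^{\gamma}.
\end{equation}

Second, call $u\in U$ \emph{good} if $f_1+f_2=1$ on the whole coset $\{z\in Z':u_1(z)=u\}$ of $K$. The function $f_1+f_2$ is affine on each such coset. If $u$ is not good, it therefore vanishes on at least half of the coset. Since it vanishes on a fraction at most $2\varepsilon$ of $Z'$, at most $4\varepsilon|U|$ elements of $U$ are not good.

By \eqref{eq7} and $\gamma<1/5$, the error term in Lemma~\ref{lem9} is $o(\lambda^3n^2)$. Hence $U^3$ contains $(1+o(1))\lambda^3n^2$ null bases, and $e_1$ fails to be good for at most $(4\varepsilon+o(1))\lambda^3n^2$ of them. The set of null bases is invariant under $\mathrm{GL}_3(\F_2)$, so the same bound holds for each of the seven nonzero combinations of $e_1,e_2,e_3$. Let $\mathcal G$ be the set of null bases in $U^3$ for which all seven combinations are good. Then
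\begin{equation}\label{eq8}
|\mathcal G|\ge(1-28\varepsilon-o(1))\lambda^3n^2 .
\end{equation}

Third, we bound $|\mathcal G|$ from above. Let $\mathbf e\in\mathcal G$, and choose any $z_1,z_2,z_3\in Z'$ with $u_1(z_j)=e_j$. The function $f_1+f_2$ equals one at the seven nonzero points of $\langle z_1,z_2,z_3\rangle$ and vanishes at zero. By \eqref{eq5} and Lemma~\ref{lem8}, $f_1$ sums to zero on this subspace. Thus $f_2$ sums to one, that is,
\[
\Tr\Bigl(\sum_{j=1}^3v_2(z_j)\,\tau_j(M\mathbf e)\Bigr)=1 .
\]
In particular, $\tau(M\mathbf e)\ne0$. The equation remains true when any element of $K$ is added to one $z_j$. Hence every $\tau_j(M\mathbf e)$ lies in the trace dual of $v_2(K)$, which has $n/|K|$ elements. By Lemma~\ref{lem8}, the nonzero value $\tau(M\mathbf e)$ determines $M\mathbf e$, and hence $\mathbf e$. Using \eqref{eq7}, we obtain
\[
|\mathcal G|\le(n/|K|)^3\le8\lambda^3n^{3\gamma}=o(\lambda^3n^2).
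\]
Comparison with \eqref{eq8} gives $\varepsilon\ge1/28-o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Consider a conversion as in statement 2), and suppose that $|\cN_1|+|\cN_2|\le n/115$. Take $T_1,T_2$ from Lemma~\ref{lem2} with $d=5$, and restrict them to $\{0\}\times F^2\cong F^2$.

Both restrictions are injective. Indeed, let $T_iw_0=0$ with $w_0\ne0$. Whenever $f(w)=f(w+w_0)=1$, the pairs of $w$ and $w+w_0$ add up to a word of weight two or four with syndrome $(0,w_0)$. By Lemma~\ref{lem2}, one of the two pairs meets $\cN_i$. At most $n|\cN_i|$ pairs do so. Lemma~\ref{lem6} then gives $n^2/4-n/2\le2n|\cN_i|$, a contradiction.

Let $Z=\{(w_1,w_2):T_1w_1=T_2w_2\}$. Its two projections are injective, and $|Z|\ge n^4/2^{r_F}\ge n^{2-\gamma}$. For $b\in\F_2$, let $A_b$ be the number of points of $Z$ with $f_1=f_2=b$. At a point counted by $A_1$, Lemma~\ref{lem2} shows that the pair of $w_1$ meets $\cN_1$ or the pair of $w_2$ meets $\cN_2$. Lemma~\ref{lem6} gives
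\[
A_1\le\frac{2|Z|}{115}+16n,\qquad
A_0-A_1=\frac12\sum_{z\in Z}\bigl((-1)^{f_1(z)}+(-1)^{f_2(z)}\bigr)\le n .
\]
Thus $A_0+A_1\le(4/115+o(1))|Z|$. Since $4/115<1/28$, this contradicts Proposition~\ref{prop1}. By Lemma~\ref{lem1}, we conclude that $|\cR|>n/115-(4m+2)\ge n/120$ for large $m$.
\end{IEEEproof}

\begin{remark}\label{rem1}
Some limit on the final redundancy is necessary. The linear equations $S_0(\mathbf c)=S_0(\mathbf c')=0$, $S_1(\mathbf c)=S_1(\mathbf c')=0$, and $S_3(\mathbf c)=S_3(\mathbf c')$ give distance six with redundancy $3m+2$, and their parity bits can be computed from the initial ones. It also matters that the initial codes are prescribed. Data stored in advance in two shortenings of $\cB_{m+1}$, with two more parity bits each, can be merged linearly at cost $O(m)$.
\end{remark}

\section{Freely Chosen Initial Codes}\label{sec6}

We now prescribe only lengths, sizes, and required distances. The binary case needs the following bound.

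\begin{theorem}\label{thm3}
For $j\ge6$, we have $L_2(4j,6)<4^j-2^{j-4}$.
\end{theorem}

The proof is an approximate version of the divisibility argument that Nyberg used for vectorial bent functions \cite{Nyb}.

\begin{IEEEproof}
Put $Q=2^j$, $\delta=Q/16$, $\ell=Q^2-\delta$, and $H=\F_2^{4j-1}$, so that $2|H|=Q^4$. Suppose that such a code has length at least $\ell$. Puncture it once, and adjoin the zero vector to the columns of a parity-check matrix. This gives a set $S\subseteq H$ of $\ell$ points, no four of which sum to zero.

Let $\phi(y)=\sum_{x\in S}(-1)^{x\cdot y}$. For uniform $y\in H$, we have $\E\phi^2=\ell$ and $\E\phi^4=3\ell^2-2\ell$. Hence
\begin{equation}\label{eq9}
\sum_{y\ne0}\bigl(\phi(y)^2-\ell\bigr)^2=\ell(\ell-1)\bigl(Q^4-\ell(\ell-1)\bigr)\le2|H|(2\delta+1)Q^2 .
\end{equation}
For $y\ne0$, put $\eta(y)=\phi(y)-Q$ if $\phi(y)\ge0$, and $\eta(y)=\phi(y)+Q$ otherwise. Put $\eta(0)=Q-\delta$. Then
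\begin{equation}\label{eq10}
\phi(y)\equiv Q+\eta(y)\pmod{2Q}\qquad\text{for all }y\in H .
\end{equation}
For $y\ne0$, we have $|\eta(y)|\le|\phi(y)^2-Q^2|/Q\le(|\phi(y)^2-\ell|+\delta)/Q$. By \eqref{eq9}, Minkowski's inequality, and $Q\ge64$,
\[
\E\eta^2\le\Bigl(\sqrt{Q/4+2}+\frac1{16}\Bigr)^2+\frac2{Q^2}\le\frac Q3 .
\]

Choose $y_0,\ldots,y_j\in H$ independently and uniformly. For $J\subseteq\{0,\ldots,j\}$, put $y_J=\sum_{i\in J}y_i$. Then
\[
\sum_J(-1)^{|J|}\phi(y_J)=\sum_{x\in S}\prod_{i=0}^j\bigl(1-(-1)^{x\cdot y_i}\bigr)\equiv0\pmod{2Q}.
\]
By \eqref{eq10}, the random variable $Y=\sum_{J\ne\emptyset}(-1)^{|J|}\eta(y_J)$ is congruent to $-(Q-\delta)$ modulo $2Q$. Thus $|Y|\ge15Q/16$ for every outcome. However, the $2Q-1$ vectors $y_J$ with $J\ne\emptyset$ are uniform and pairwise independent, and their signs $(-1)^{|J|}$ sum to $-1$. Therefore
\[
\E Y^2=(2Q-1)\operatorname{Var}\eta+(\E\eta)^2\le2Q\,\E\eta^2\le\frac{2Q^2}3<\Bigl(\frac{15Q}{16}\Bigr)^2,
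\]
a contradiction.
\end{IEEEproof}

For larger fields, we use two known results. The second is a consequence of the cap set theorem \cite{EG}.

\begin{lemma}[{\cite[Lemmas 2.2 and 2.4, and Section 2.2]{Yek}}]\label{lem10}
Fix a prime power $q\ge3$. For every $k\ge2$, the space $\F_q^k$ can be partitioned into $k\exp(O(\sqrt{\log k}))$ codes of distance at least four. There is a constant $\theta_q<q$ such that $L_q(r,4)\le3\theta_q^{\,r}$ for all $r$.
\end{lemma}

\begin{construction}\label{con3}
Let $\varphi:\F_q^k\to\F_q^r$ be such that the words $(\mathbf x,\varphi(\mathbf x))$ form a code of distance at least $d$. Identify $\F_q^r$ with $\F_{q^r}$, and choose distinct $\alpha_1,\ldots,\alpha_t\in\F_{q^r}^*$.

\textit{Initial codes:} All $t$ initial codes equal $\{(\mathbf x,\varphi(\mathbf x)):\mathbf x\in\F_q^k\}$.

\textit{Conversion:} Keep $\mathbf x_1,\ldots,\mathbf x_t$. Read each $\varphi(\mathbf x_i)$, and write $d$ copies of
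\[
\mathbf y=\Bigl(\sum_{i=1}^t\alpha_i^h\varphi(\mathbf x_i)\Bigr)_{0\le h\le d-2}.
\]

\textit{Final code:} $\cC_F$ consists of all resulting words $(\mathbf x_1,\ldots,\mathbf x_t,\mathbf y,\ldots,\mathbf y)$.
\end{construction}

\begin{theorem}\label{thm4}
Let $q$ be a prime power. Put $d=4$ if $q\ge3$, and $d=6$ if $q=2$. There are a constant $c>0$ and infinitely many pairs $(k,r)$ with $r=O(\log k)$ such that the following statements hold for $2\le t\le k$ and $w=d(d-1)r$.
\begin{enumerate}
\item Linear $[k+r,k,d-1]_q$ and $[tk+w,tk,d]_q$ codes exist.
\item There is a conversion from $t$ copies of a $(k+r,q^k,d-1)_q$ code to a $(tk+w,q^{tk},d)_q$ code with $|\cR_i|=r$ for all $i$ and $|\cW|=w$.
\item Consider any conversion from $t$ codes of length $k+r$ and size $q^k$ to a code of distance at least $d$ and arbitrary length. If $\cC_{I_i}$ or $\cC_F$ is linear, then
\[
|\cR_i|\ge\begin{cases}k-k^{1-c},&q\ge3,\\ c\sqrt k,&q=2.\end{cases}
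\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $q\ge3$ and let $k$ be large. Label the parts of the partition in Lemma~\ref{lem10} by distinct words of a shortened Hamming code of length $r=\log_qk+O(\sqrt{\log k})$. Increasing $r$ by a constant, we may assume that $k+r\le(q^r-1)/(q-1)$, so a $[k+r,k,3]_q$ code exists. Let $\varphi(\mathbf x)$ be the label of the part containing $\mathbf x$. The words $(\mathbf x,\varphi(\mathbf x))$ have distance at least four. Lemmas~\ref{lem3} and~\ref{lem10} give $|\cR_i|\ge k-k^{\log_q\theta_q+o(1)}$, which proves 3).

Let $q=2$. For large $j$, put $r=4j$ and $k=4^j-4j$. Lemma~\ref{lem7} with $m=2j-1$ supplies $\varphi$. An irreducible binary Goppa code of degree two over $\F_{4^j}$ contains a $[k+r,k,5]_2$ code \cite[Ch.~12]{MS}. Lemma~\ref{lem3} and Theorem~\ref{thm3} give $|\cR_i|>2^{j-4}-4j$, which proves 3).

In both cases $t\le k<q^r$, so Construction~\ref{con3} applies. Suppose that two tuples $(\mathbf x_1,\ldots,\mathbf x_t)$ differ in at least one and at most $d-1$ symbols. Then at least one and at most $d-1$ of the values $\varphi(\mathbf x_i)$ differ. By the Vandermonde determinant, $\mathbf y$ differs as well. The final distance is therefore at least $d$, which proves 2). Finally, $(q(tk+w))^{d-2}\le q^{3r(d-2)}<q^w$ for large $k$. The Varshamov bound gives a $[tk+w,tk,d]_q$ code and completes the proof of 1).
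\end{IEEEproof}

\begin{remark}
The saving in Theorem~\ref{thm4} has a different source from the earlier ones. Its nonlinear initial code already has distance $d$, whereas linear codes of that length and size reach only $d-1$. In Theorems~\ref{thm1} and~\ref{thm2}, the initial codes are linear and identical on both sides of the comparison, and the required distance does not increase.
\end{remark}

\section{Comparison with the ELP Bounds}\label{sec7}

Let $X$ be uniform on $\cC_F$, and let $h_u=\max_{|J|=u}H(X_J\mid X_{J^c})$, with entropy in base $q$. The read bound of \cite{GCT}, which contains the GHW bound of \cite{GJK}, is
\begin{equation}\label{eq11}
|\cR_i|\ge\bigl\lceil k_i-h_{|\cU_i|}\bigr\rceil .
\end{equation}
Every code satisfies $h_u\ge u-r_F$. When $|\cU_i|\ge k_i$, the right side of \eqref{eq11} is therefore at most $r_F$. For the linear final codes in Theorems~\ref{thm1} and~\ref{thm2}, this quantity is logarithmic in the length, while the true read cost is linear in it.

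In contrast, Construction~\ref{con2} is within one symbol of \eqref{eq11}. Puncturing and the sphere-packing bound show that a binary code of length $k$ and distance six has at most $2^k/(k^2-k+2)$ words. Thus every final code of distance six has $h_k\le k-\log_2(k^2-k+2)$. For $k=2^m-2m-1$ and $m\ge7$, every conversion with $|\cU_i|=k$ must therefore read at least $2m$ symbols from the $i$th codeword. Construction~\ref{con2} reads $2m+1$.

\section{Conclusion}\label{sec8}

Over every finite field, there are merge problems for which insisting on linear codes raises the access cost exponentially, although linear codes with the required parameters exist. This can happen even when the data are stored in standard BCH codes and only the final code is chosen.

Three questions remain open. The least final redundancy that permits a linear merge of two copies of $\cB_m$ with $o(2^m)$ reads lies between $(11/5-o(1))m$ and $3m+2$ for odd $m$, and its value is unknown. We do not know whether $c\sqrt k$ in Theorem~\ref{thm4} can be replaced by $ck$. We also do not know whether an exponential gap is possible when the initial codes are free and the required distance stays the same.

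\appendices
\section{Proof of Lemma \ref{lem9}}\label{app1}

\begin{IEEEproof}
Let $\cX$ be the set of $(x,y)\in F^2$ such that $(1,x,y)$ is a null basis. The null bases are exactly the triples $(u,ux,uy)$ with $u\ne0$ and $(x,y)\in\cX$. Put $\alpha=x^2+x$ and $\beta=y^2+y$. The triple $(1,x,y)$ is independent if and only if $\alpha$, $\beta$, and $\alpha+\beta$ are nonzero. Since $1/x+1/(x+1)=1/\alpha$, it is then a null basis if and only if
\begin{equation}\label{eq12}
\frac1\alpha+\frac1\beta+\frac1{\alpha+\beta}=1 .
\end{equation}

We first show that $|\cX|=n+O(\sqrt n)$. With $w=\beta/\alpha\in F\setminus\F_2$, the solutions of \eqref{eq12} are
\[
\alpha=1+\frac1{w^2+w},\qquad\beta=w+\frac1{w+1},\qquad\alpha+\beta=1+w+\frac1w .
\]
These values are nonzero because $m$ is odd. They have the form $1+z+1/z$ with $z=w/(w+1)$, $z=w+1$, and $z=w$, respectively. By (F3), the number of $w$ with $\Tr\alpha=\Tr\beta=0$ is
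\[
\frac14\sum_{w\notin\F_2}\bigl(1+(-1)^{\Tr\alpha}\bigr)\bigl(1+(-1)^{\Tr\beta}\bigr)=\frac n4+O(\sqrt n).
\]
Each such $w$ gives four points of $\cX$, and the other $w$ give none.

Next, every $F$-affine line in $F^2$ meets $\cX$ in at most six points. By \eqref{eq12}, the polynomial
\[
R(x,y)=\alpha\beta(\alpha+\beta)+\alpha^2+\alpha\beta+\beta^2
\]
vanishes on $\cX$. It has degree six and leading form $x^2y^2(x+y)^2$. If $R$ restricts to the zero polynomial on a line, then one of $x$, $y$, and $x+y$ is constant on that line. Since $R$ is symmetric in $\alpha$, $\beta$, and $\alpha+\beta$, we may assume that $x$ is constant. But then $R=(\alpha+1)\beta^2+(\alpha^2+\alpha)\beta+\alpha^2$ is a nonzero polynomial in $\beta$, and hence in $y$. This proves the claim.

Let $\nu(u)$ be the number of $(x,y)\in\cX$ with $ux,uy\in U$, and let $U^\perp$ be the trace dual of $U$, of size $1/\lambda$. Expanding the indicator of $U$ in characters gives
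\[
\nu(u)-\lambda^2|\cX|=\lambda^2\sum_{z\in F}\mu(z)(-1)^{\Tr(uz)},
\]
where $\mu(z)$ counts the solutions of $\xi x+\zeta y=z$ with $(x,y)\in\cX$ and $(\xi,\zeta)\in(U^\perp)^2\setminus\{(0,0)\}$. The bound on lines gives $\mu(z)\le6\lambda^{-2}$, and clearly $\sum_z\mu(z)\le\lambda^{-2}|\cX|$. By Parseval's identity,
\[
\sum_{u\in F}\bigl(\nu(u)-\lambda^2|\cX|\bigr)^2=\lambda^4n\sum_z\mu(z)^2\le6n|\cX| .
\]
The Cauchy--Schwarz inequality and $|A|\le\lambda n$ now yield
\[
\sum_{u\in A}\nu(u)=\lambda^2|\cX||A|+O(\lambda^{1/2}n^{3/2}).
\]
Deleting the term $u=0$ and replacing $|\cX|$ by $n$ both change this expression by $O(\lambda^{1/2}n^{3/2})$, since $1/n\le\lambda\le1$.
\end{IEEEproof}

\end{document}
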